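# Conditioning Cannot Replace Negation in Views over Infinite Tuple-Independent Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmeli, Grohe, Lindner and Standke proved that first-order views over countable tuple-independent probabilistic databases (TI-PDBs) gain nothing if the database is first conditioned on a first-order sentence. We study the opposite exchange: how much simpler can the view be once conditioning is allowed?

For unions of conjunctive queries (UCQs) without constants or equality, we prove a dichotomy. The complement of such a query maps every TI-PDB to a UCQ-view of a first-order conditioned TI-PDB if and only if the query is equivalent to a frontier-guarded one. We also give a binary view of a TI-PDB, with one quantifier alternation, that cannot be replaced by any Boolean combination of existential formulae. Both lower bounds hold over every base PDB whose instance size has a finite exponential moment. In particular, they survive conditioning on arbitrary events.

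Finally, for arity $r\ge2$, convergence of $\sum_i p_i^{1/r}$ is the exact condition on the marginals which guarantees that all UCQ-views of a TI-PDB are conjunctive views of TI-PDBs. The two kinds of views therefore yield the same sets of possible worlds, which settles a question of Carmeli et al.

## 1 Introduction

A probabilistic database (PDB) is a probability distribution over finite database instances. The basic model is the tuple-independent one, in which each fact is present independently of all others. There are two standard ways of adding correlations to it. We can apply a view, or we can condition on a constraint.

Carmeli, Grohe, Lindner and Standke [5] studied these mechanisms for countably infinite PDBs. Their central class $\mathsf{FO}(\mathsf{TI})$ consists of the images of TI-PDBs under first-order views. They proved that the view can absorb a first-order condition, that is, $\mathsf{FO}(\mathsf{TI}\mid\mathsf{FO})=\mathsf{FO}(\mathsf{TI})$. Without conditioning, they separated self-join free conjunctive views, conjunctive views, their unions, and first-order views. They left open how conditioning interacts with fragments of first-order logic.

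The natural strengthening of their theorem is that, conversely, the condition can absorb all negation in the view:
$$\mathsf{UCQ}(\mathsf{TI}\mid\mathsf{FO})\overset{?}{=}\mathsf{FO}(\mathsf{TI}).$$
Every representable PDB would then be given by independent facts, an integrity constraint and a positive query. This is true for finite PDBs, because they are conjunctive views of block-independent ones [18] and a constraint can enforce the blocks. The monotonicity arguments of [5] do not refute it in the infinite, since conditioning destroys monotonicity.

We show that the equality fails, and we determine for which negated UCQs it fails. Call a conjunctive query *frontier-guarded* if, for each connected group of quantified variables, the adjacent free variables occur together in one atom. For a UCQ without constants or equality, the negation can always be moved into the condition exactly when the UCQ is equivalent to a union of such queries (Theorem 4.6). The simplest query for which this is impossible asks for the pairs without a common neighbor.

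The lower bound does not depend on the language of the condition, or even on independence. It only uses that the size of the base instance has an exponential tail. The base may have any schema and may store any precomputed information.

Allowing one layer of negation in the view does not repair the equality. We construct a PDB in $\mathsf{FO}(\mathsf{TI})$ that no Boolean combination of existential formulae produces from such a base (Theorem 3.2). Quantifier alternation is thus necessary, with or without conditioning. This PDB has a single binary relation. The arity is optimal, because the equality does hold for unary schemas.

We then turn to unions. In [5], conjunctive views are separated from their unions by a convergence argument, and the authors ask whether they can be separated by looking at possible worlds alone. We show that they cannot. This follows from a sharp summability threshold for removing unions (Theorem 5.1).

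**Related Work.** Countable TI-PDBs were introduced by Grohe and Lindner [10]. The closest work is [5]. We know of no earlier lower bound that separates views with negation, or views over conditioned TI-PDBs, from $\mathsf{FO}(\mathsf{TI})$. For finite PDBs, conditioning is used as a modeling tool in [12, 13].

Our lower bounds treat a representation as a nondeterministic data structure. Wang and Yin [19] proved lower bounds in that model for particular problems, including lopsided set disjointness and partial match; see also Pătraşcu [16]. We use the cell sampling method of [14, 15]. What we add is the transfer to PDBs, the classification of queries, and the extension to Boolean combinations of certificates. The last step adapts the census idea from structural complexity [11].

Components and their frontiers appear in the work of Durand and Mengel [7]. We borrow the term frontier-guarded from existential rules [2], and our positive result is in the spirit of guarded negation [3]. Its proof combines the packing of several facts into one from [5, Lemma 5.1] with the short separators of prefix B-trees [4]. Tagging elements by the variables of a core is a standard device [9]. So is simulating a finite disjunction by a truth table [8].

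**Paper Outline.** Section 2 fixes notation. Section 3 proves the two lower bounds. Section 4 shows which negations can be removed and derives the dichotomy. Section 5 treats unions and compares the fragments under conditioning. Section 6 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary.

### 2.1 Instances and Views

We fix a countably infinite universe containing $\mathbb N$. An instance is a finite set of facts over a finite schema, and $\operatorname{adom}(D)$ is the set of elements occurring in $D$. A view has one formula for each output relation. As in [5], formulae may contain constants and have active domain semantics: variables range over $\operatorname{adom}(D)$ and the constants of the formula. Views commute with all permutations of the universe that fix their constants.

The class $\mathsf{CQ}$ is built from relational and equality atoms by $\exists$ and $\wedge$. As usual, CQs are range-restricted, so equalities can be removed by substitution [1]. In $\mathsf{sjfCQ}$, no relation symbol occurs twice in a formula. The class $\mathsf{UCQ}$ also allows $\vee$. The class $\Sigma_1$ of *existential* formulae additionally allows negated atoms. Finally, $\mathsf B\Sigma_1$ consists of the Boolean combinations of existential formulae.

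### 2.2 Frontiers

A UCQ is *plain* if it is a disjunction of CQs that have the same free variables and contain no constants or equalities. We regard each disjunct as a non-empty set of atoms. Homomorphisms between disjuncts are required to fix the free variables. Every plain UCQ is equivalent to a *minimal* one, in which there is no homomorphism between different disjuncts and every endomorphism of a disjunct is an automorphism [6, 17].

**Definition 2.1.** Call two quantified variables of a CQ adjacent if they share an atom. A *component* is a connected component of this graph. Its *frontier* is the set of free variables that share an atom with one of its variables. A plain UCQ is *frontier-guarded* if, in each disjunct, each frontier is contained in the variables of some atom.

**Example 2.2.** The query $\exists z\,(R(x,z)\wedge S(y,z))$ is minimal and is not frontier-guarded. Adding the atom $E(x,y)$ makes it frontier-guarded. The query $E(x,u)\wedge E(y,u)\wedge\exists z\,(E(x,z)\wedge E(y,z))$ becomes frontier-guarded only after minimization.

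### 2.3 Probabilistic Databases

A PDB $\mathcal D$ is a probability distribution on the instances of a schema, and $\operatorname{worlds}(\mathcal D)$ is its support. It is in $\mathsf{TI}$ if its facts are independent. It is in $\mathsf{BID}$ if its facts split into independent blocks of mutually exclusive facts. In both cases the marginal probabilities have a finite sum. Conversely, every summable family of marginals defines a TI-PDB [10].

We write $\mathsf{TI}\mid\mathsf{FO}$ for the class of TI-PDBs conditioned on a first-order sentence of positive probability. For a class $\mathsf V$ of views and a class $\mathsf D$ of PDBs, $\mathsf V(\mathsf D)$ is the class of images.

**Observation 2.3.** A PDB is in $\mathsf{TI}\mid\mathsf{FO}$ if and only if there are summable weights $w_f\ge0$ and a sentence $\varphi$ such that the probability of $D$ is proportional to $w(D)=\prod_{f\in D}w_f$ for $D\models\varphi$, and is zero otherwise.

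*Proof.* Given weights, take the marginals $w_f/(1+w_f)$. Given marginals $p_f<1$, take the weights $p_f/(1-p_f)$. The finitely many facts with $p_f=1$ get weight $1$ and are demanded by $\varphi$. ∎

Let $\mathcal J$ arise from a TI- or BID-PDB with marginals $q_f$ by conditioning on an arbitrary event of probability $1/\gamma$. Every finite set $S$ of facts satisfies
$$\Pr_{J\sim\mathcal J}(S\subseteq J)\le\gamma\prod_{f\in S}q_f.\tag{1}$$
Put $\lambda=\sum_fq_f$. Summing (1) over all $S$, or over all $S$ of size $m$, gives
$$\mathrm E\big(2^{|J|}\big)\le\gamma e^\lambda\qquad\text{and}\qquad\Pr(|J|\ge m)\le\gamma\lambda^m/m!.\tag{2}$$

**Definition 2.4.** A PDB $\mathcal J$ has *light tails* if $\mathrm E(\theta^{|J|})<\infty$ for some $\theta>1$. We denote the class of these PDBs by $\mathsf{LT}$.

By (2), $\mathsf{LT}$ contains all conditioned TI- and BID-PDBs.

Our main lower bounds start from one fixed TI-PDB for each schema $\tau$. We call it $\mathcal I_\tau$. It contains every fact $R(a_1,\dots,a_s)$ over the positive integers with marginal probability $\frac12(a_1\cdots a_s)^{-2}$.

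## 3 Limitations of Conditioning

In this section, we prove the following two theorems.

**Theorem 3.1.** *Let $Q$ be a plain UCQ over $\tau$ that is not equivalent to a frontier-guarded one. Then $(\neg Q)(\mathcal I_\tau)\notin\Sigma_1(\mathsf{LT})$.*

**Theorem 3.2.** *Let $\tau=\{O,P,R,S\}$ and*
$$\Psi(x,y)=\exists w\,\Big(O(w)\wedge\forall p\,\forall u\,\big(S(y,p,u)\to(R(x,u)\leftrightarrow P(w,p))\big)\Big).$$
*Then $\Psi(\mathcal I_\tau)\notin\mathsf B\Sigma_1(\mathsf{LT})$.*

The idea is the same in both cases. Light tails force every output to have a preimage that is not much larger than the original input. In this preimage, each true existential statement has a certificate of constant size. We find a small part of the preimage that contains very many certificates. This part then reveals more about a random input than its length permits.

### 3.1 From Representations to Certificates

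**Lemma 3.3.** *Let $\Psi(\mathcal I_\tau)=\Phi(\mathcal J)$, where $\Psi$ and $\Phi$ are first-order views, $\Psi$ has no constants, and $\mathcal J\in\mathsf{LT}$. Let $m$ be large, and let $\Omega$ consist of $[m^2]$ and the constants of $\Phi$. For every $I$ with $|I|\le m$ and $\operatorname{adom}(I)\subseteq[m]$, there is an instance $J$ over $\Omega$ with $\Phi(J)=\Psi(I)$ and $|J|=O(m\log m)$.*

*Proof.* Let $r$ be the maximum arity in $\tau$. The probability of $I$ is at least $(2m^{2r})^{-m}\prod_f(1-p_f)=2^{-O(m\log m)}$. The event $\Phi(J)=\Psi(I)$ is at least this likely. By Markov's inequality, $\Pr(|J|>s)=O(\theta^{-s})$. Hence some preimage $J$ has size $O(m\log m)$.

Move the elements of $J$ into $\Omega$ by a permutation that fixes $[m]$ and the constants of $\Phi$. This leaves $\Phi(J)=\Psi(I)$ unchanged. ∎

Order $\Omega$ linearly, and order tuples over $\Omega$ lexicographically. A *cell* is a statement of one of the following two forms, where $R$ is an input relation of $\Phi$:

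- "$R(\boldsymbol a)$ is present";
- "no $R$-fact lies in the interval $[\boldsymbol a,\boldsymbol b]$".

There are $m^{O(1)}$ cells. Let $C(J)$ consist of the cells for the facts of $J$ and for its maximal fact-free intervals. Then $|C(J)|\le2|J|+O(1)$.

A set of cells *proves* $\psi(\boldsymbol a)$ if $\boldsymbol a\in\psi(J')$ for every instance $J'$ over $\Omega$ in which these cells are true. This notion depends on the set of cells alone. A subset of $C(J)$ only proves statements that hold in $J$.

**Observation 3.4.** For every existential $\psi$ there is a constant $k$ such that, whenever $\boldsymbol a\in\psi(J)$, some set of at most $k$ cells of $C(J)$ proves $\psi(\boldsymbol a)$.

*Proof.* Choose witnesses for the quantifiers and disjunctions. Take one cell for each relational literal used. For each witness and each entry of $\boldsymbol a$ that is not a constant of $\psi$, take one fact containing it. ∎

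### 3.2 Sampling Cells

For the rest of Section 3, $n$ is a large power of two, and
$$v=n^2,\qquad d=2\log n+2.$$
Thus $2^d=4v$.

**Lemma 3.5.** *There are $d$-element sets $\Gamma_1,\dots,\Gamma_v\subseteq[n]$ such that any $n$ of them cover more than $n/2$ elements.*

*Proof.* Choose the sets independently and uniformly. Each lies in a given half of $[n]$ with probability at most $2^{-d}$. The property therefore fails with probability at most $v^n2^n2^{-dn}=2^{-n}$. ∎

We fix such sets. Our hard inputs will have $L$ *rows*, each holding a set $B_\ell\subseteq[n]$. The output will answer one question about $B_\ell\cap\Gamma_i$ for every row $\ell$ and every $i\in[v]$.

**Lemma 3.6.** *Let $k\ge1$ and $0<\delta<1/(8k)$, and let $n$ be large in terms of $k$ and $\delta$. Let $C$ be a set of at most $Ln^{1+\delta}$ cells. For each of $L$ rows $\ell$, let $E_\ell\subseteq[v]$ have size at least $vn^{-1/4}$. For each $i\in E_\ell$, let $C_{\ell,i}\subseteq C$ have size at most $k$.*

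*Then there is $C'\subseteq C$ with $|C'|\le5Ln^{1-\delta}$ such that at least $L/2$ rows satisfy*
$$\big|\{i\in E_\ell: C_{\ell,i}\subseteq C'\}\big|\ \ge\ \tfrac12n^{-2k\delta}|E_\ell|\ \ge\ 2n.$$

*Proof.* Put $\Delta=vn^{-1/2}$. Include in $C'$ every cell that lies in $C_{\ell,i}$ for more than $\Delta$ pairs $(\ell,i)$. There are at most $kLv/\Delta\le Ln^{1-\delta}$ such cells. Include every other cell independently with probability $n^{-2\delta}$. With probability at least $3/4$, this adds at most $4Ln^{1-\delta}$ cells.

Let $X_\ell$ count the $i\in E_\ell$ with $C_{\ell,i}\subseteq C'$. Its mean $\mu_\ell$ is at least $n^{-2k\delta}|E_\ell|$. Each $C_{\ell,i}$ shares a randomly chosen cell with at most $k\Delta$ others, so $\operatorname{Var}(X_\ell)\le(1+k\Delta)\mu_\ell$. By Chebyshev's inequality,
$$\Pr(X_\ell<\mu_\ell/2)\le\frac{4(1+k\Delta)}{\mu_\ell}\le8k\,n^{2k\delta-1/4}\le\frac18.$$
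With probability at least $3/4$, this happens in at most $L/2$ rows. So some outcome has both required properties. Finally, $\frac12n^{-2k\delta}|E_\ell|\ge\frac12n^{3/2}\ge2n$. ∎

In both applications, we have $L=n^{O(1)}$ and $m=\Theta(nL)$. The instance $J$ from Lemma 3.3 then satisfies $|C(J)|=O(nL\log n)\le Ln^{1+\delta}$, as Lemma 3.6 requires. Call a set of cells *small* if its size is at most $5Ln^{1-\delta}$. The number of small sets is
$$\exp\big(O(Ln^{1-\delta}\log n)\big)=\exp\big(o(nL/d)\big).\tag{3}$$

### 3.3 Unguarded Frontiers

We show that every unguarded frontier can test whether $B_\ell$ and $\Gamma_i$ intersect. The difficulty is to keep all relations of size $O(nL)$, whatever the other atoms of the query are.

*Proof of Theorem 3.1.* We may assume that $Q$ is minimal. Some disjunct $Q_1$ has a component $Z$ whose frontier $F$ is contained in no atom. Call an atom of $Q_1$ a *$Z$-atom* if it contains a variable of $Z$.

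Choose a $Z$-atom $\alpha$ whose set $Y$ of variables from $F$ is inclusion-maximal among the $Z$-atoms. Choose $x^*\in F\setminus Y$, and put $W=F\setminus(Y\cup\{x^*\})$. No $Z$-atom contains all of $Y\cup\{x^*\}$.

The rows are the maps $\ell\colon Y\cup W\to[v]$, so $L=v^{|F|-1}$. A *triple* $(\ell,i,u)$ consists of a row $\ell$, an index $i\in[v]$ and an element $u\in\Gamma_i$. It defines an assignment of the variables of $Q_1$:
$$g_{\ell,i,u}(y)=\begin{cases}(y,\ell(y))&\text{if }y\in Y\cup W,\\(y,i)&\text{if }y=x^*,\\(y,(u,\ell|_W))&\text{if }y\in Z,\\(y,0)&\text{otherwise.}\end{cases}$$
We call the first entry of such an element its *tag*. The image of the tuple of free variables does not depend on $u$. We denote it by $\boldsymbol a_{\ell,i}$.

For a family $B=(B_\ell)_\ell$ of subsets of $[n]$, the instance $I_B$ contains

- the fact $g_{\ell,i,u}(\beta)$ for every triple and every atom $\beta\ne\alpha$ of $Q_1$, and
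- the fact $g_{\ell,i,u}(\alpha)$ for every triple with $u\in B_\ell$.

An atom that is not a $Z$-atom misses a variable of $F$, so it contributes at most $L$ facts. A $Z$-atom misses a variable of $Y\cup\{x^*\}$. Its image is determined by $u$ and the values of the other variables of $F$, so it contributes at most $nL$ facts. After one renaming of the elements, the same for all $B$, we thus have $|I_B|\le m$ and $\operatorname{adom}(I_B)\subseteq[m]$ with $m=\Theta(nL)$.

**Claim 3.7.** *$\boldsymbol a_{\ell,i}\in Q(I_B)$ if and only if $B_\ell\cap\Gamma_i\ne\emptyset$.*

*Proof.* If $u\in B_\ell\cap\Gamma_i$, then $g_{\ell,i,u}$ is a match of $Q_1$.

Conversely, let $h$ be a match of some disjunct with answer $\boldsymbol a_{\ell,i}$. Taking tags turns $h$ into a homomorphism $\pi$ from that disjunct to $Q_1$. By minimality, the disjunct is $Q_1$ and $\pi$ is an automorphism. Replacing $h$ by $h\circ\pi^{-1}$, we may assume that $h(y)$ has tag $y$ for all $y$. Then each fact $h(\beta)$ was contributed by $\beta$ itself.

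As $Z$ is connected, all its variables receive the same second entry $(u,\omega)$. Every variable of $W$ occurs in a $Z$-atom, so $\omega=\ell|_W$. The variable $x^*$ occurs in a $Z$-atom, so $u\in\Gamma_i$. The fact $h(\alpha)$ comes from a triple $(\ell',i',u)$ with $u\in B_{\ell'}$. Here $\ell'|_W=\omega$ and $\ell'|_Y=\ell|_Y$. Hence $\ell'=\ell$, and $u\in B_\ell\cap\Gamma_i$. ∎

Put each element into each $B_\ell$ independently with probability $1/d$. Let $E_\ell=\{i:B_\ell\cap\Gamma_i=\emptyset\}$. Call $B$ *good* if $v/8\le|E_\ell|<v$ in every row.

The mean of $|E_\ell|$ is $(1-1/d)^dv\ge v/4$, so $|E_\ell|\ge v/8$ with probability at least $1/7$. By Lemma 3.5, $|E_\ell|=v$ has probability at most $(1-1/d)^{n/2}=o(1)$. Thus $B$ is good with probability at least $8^{-L}$.

If $B$ is good, all entries of every $\boldsymbol a_{\ell,i}$ lie in $\operatorname{adom}(I_B)$. For the entry $(x^*,i)$, this holds because $x^*$ occurs in an atom other than $\alpha$. For the other entries, it holds because $B_\ell$ meets some $\Gamma_{i'}$. By Claim 3.7, we then have $\boldsymbol a_{\ell,i}\in(\neg Q)(I_B)$ exactly for $i\in E_\ell$.

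Now suppose that $(\neg Q)(\mathcal I_\tau)=\Phi(\mathcal J)$ with $\Phi$ existential and $\mathcal J\in\mathsf{LT}$. Take $k\ge1$ from Observation 3.4, and let $\delta=1/(10k)$. We use two notions for a small set of cells.

- It is *rich* if, in at least $L/2$ rows $\ell$, it proves $\Phi(\boldsymbol a_{\ell,i})$ for at least $n$ indices $i$.
- It is *correct for $B$* if $B_\ell\cap\Gamma_i=\emptyset$ whenever it proves $\Phi(\boldsymbol a_{\ell,i})$.

For a good $B$, apply Lemma 3.3 to $I_B$, and then apply Lemma 3.6 to the certificates from Observation 3.4. This gives a rich set that is correct for $B$.

Conversely, fix a rich set. By Lemma 3.5, it is correct only if, in each of $L/2$ given rows, $B_\ell$ avoids $n/2$ given elements. This has probability at most $e^{-nL/(4d)}$. A union bound with (3) yields
$$8^{-L}\le\exp\big(o(nL/d)\big)\cdot e^{-nL/(4d)},$$
which is false for large $n$. ∎

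### 3.4 Quantifier Alternation

A Boolean combination also depends on which existential statements are false, and these need not have short certificates. We therefore record, for each row, a number $j$ such that many tuples satisfy exactly $j$ of the statements and far fewer satisfy more. Once $j$ statements are proved for a tuple, we guess that the others are false. The next lemma lets us tolerate the wrong guesses.

**Lemma 3.8.** *Let $A\subseteq[v]$ with $|A|\ge2n$, and fix a bit $e_i$ for each $i\in A$. For a uniformly random $X\subseteq[n]$, the probability that $|X\cap\Gamma_i|\equiv e_i\pmod 2$ for at least $\frac78|A|$ indices $i\in A$ is at most $e^{-n/(20d)}$.*

*Proof.* Let $s=\lfloor n/(2d)\rfloor$. Fewer than $s$ of the sets $\Gamma_i$ cover fewer than $n/2$ elements. By Lemma 3.5, among any $n$ indices we can thus choose $s$ in succession such that each chosen set contains a new element. Their characteristic vectors are linearly independent over $\mathbb F_2$. The corresponding parities are therefore independent uniform bits.

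Remove such groups of $s$ indices from $A$ until fewer than $n$ indices remain. The groups cover at least half of $A$. If at most $|A|/8$ bits are wrong, some group has at most $s/4$ wrong bits. By Hoeffding's inequality and a union bound, this has probability at most $ve^{-s/8}\le e^{-n/(20d)}$. ∎

*Proof of Theorem 3.2.* The rows are the numbers $\ell\in[v]$, so $L=v$. Identify the $2v$ subsets of $[d]$ of odd size with the numbers in $[2v]$. The instance $I_B$ contains

- $R(\ell,u)$ for $u\in B_\ell$,
- $S(i,p,u)$ if $u$ is the $p$th element of $\Gamma_i$, and
- $O(w)$ and $P(w,p)$ for every odd set $w$ and every $p\in w$.

We can take $m=\Theta(nL)$. For $\ell,i\in[v]$, we have $(\ell,i)\in\Psi(I_B)$ exactly if $|B_\ell\cap\Gamma_i|$ is odd.

Suppose that $\Psi(\mathcal I_\tau)=\Phi(\mathcal J)$, where $\mathcal J\in\mathsf{LT}$ and $\Phi$ is a Boolean combination of existential formulae $\psi_1,\dots,\psi_c$. By adding trivial conjuncts, we may assume that each $\psi_t$ has the free variables and constants of $\Phi$. We may also assume that one of them holds for all pairs in the range of the variables. Then there is a function $\chi\colon2^{[c]}\to\{0,1\}$ such that, for all $J$ and all pairs $\boldsymbol a$,
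$$\boldsymbol a\in\Phi(J)\iff\chi\big(\{t:\boldsymbol a\in\psi_t(J)\}\big)=1.$$
By Observation 3.4, there is $k\ge1$ such that $k$ cells of $C(J)$ suffice to prove all true statements $\psi_t(\boldsymbol a)$ for a given $\boldsymbol a$. Put $\varepsilon=1/(5c)$ and $\delta=\varepsilon/(4k)$.

A *summary* consists of a small set $C'$ of cells, a set $\Lambda$ of at least $L/2$ rows, and a number $j_\ell\in\{0,\dots,c\}$ for every row. Let $A_\ell$ be the set of $i\in[v]$ for which $C'$ proves exactly $j_\ell$ of the statements $\psi_t(\ell,i)$. For $i\in A_\ell$, the *prediction* is the value of $\chi$ on the set of these $t$. The sets $A_\ell$ and the predictions depend only on the summary.

The summary *fits* $B$ if, for each $\ell\in\Lambda$, we have $|A_\ell|\ge2n$ and at least $\frac78|A_\ell|$ predictions equal the parity of $|B_\ell\cap\Gamma_i|$.

**Claim 3.9.** *For every $B$, some summary fits $B$.*

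*Proof.* Take $J$ for $I_B$ from Lemma 3.3. The *level* of $(\ell,i)$ is the number of $t$ with $(\ell,i)\in\psi_t(J)$.

For each row $\ell$, let $j_\ell$ be the largest $j\le c$ such that at least $vn^{-j\varepsilon}$ indices have level at least $j$. The value $j=0$ qualifies. Let $N_\ell$ be the number of indices of level at least $j_\ell$. By maximality, at most $n^{-\varepsilon}N_\ell$ indices have a higher level. So the set $E_\ell$ of indices of level exactly $j_\ell$ satisfies
$$|E_\ell|\ge\tfrac12N_\ell\ge\tfrac12vn^{-1/5}\ge vn^{-1/4}.$$

For $i\in E_\ell$, let $C_{\ell,i}\subseteq C(J)$ be a set of at most $k$ cells that proves all true statements $\psi_t(\ell,i)$. Lemma 3.6 gives a small $C'\subseteq C(J)$ and a set $\Lambda$ of at least $L/2$ rows. Every $i\in E_\ell$ with $C_{\ell,i}\subseteq C'$ lies in $A_\ell$. For $\ell\in\Lambda$, we therefore have $|A_\ell|\ge2n$ and $|A_\ell|\ge\frac14n^{-\varepsilon/2}N_\ell$.

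A prediction can be wrong only if the level exceeds $j_\ell$. The number of wrong predictions in such a row is thus at most $n^{-\varepsilon}N_\ell\le4n^{-\varepsilon/2}|A_\ell|\le|A_\ell|/8$. ∎

Choose the sets $B_\ell$ independently and uniformly. By Lemma 3.8, a fixed summary fits $B$ with probability at most $e^{-nL/(40d)}$. By (3), the number of summaries is at most $(2c+2)^L\exp(o(nL/d))=\exp(o(nL/d))$. For large $n$, there is thus a $B$ that no summary fits. This contradicts Claim 3.9. ∎

## 4 Power of Conditioning

We now prove the converse of Theorem 3.1. In fact, a condition can absorb any negation whose free variables lie within one fact, however complicated the negated formula is.

**Definition 4.1.** A first-order formula is *guarded* if it is an atom, or has at most one free variable, or has the form $(\exists\boldsymbol y\,R(\boldsymbol u))\wedge\vartheta$ where all free variables of $\vartheta$ are free in $\exists\boldsymbol y\,R(\boldsymbol u)$. A formula is *tame* if it is built from guarded formulae and their negations by $\wedge$, $\vee$ and $\exists$.

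**Theorem 4.2.** *If $\mathcal D\in\mathsf{TI}\mid\mathsf{FO}$ and all formulae of the view $\Phi$ are tame, then $\Phi(\mathcal D)\in\mathsf{UCQ}(\mathsf{TI}\mid\mathsf{FO})$.*

The plan is to store with each instance a dictionary in which the absence of a tuple has a positive witness. The condition checks that the dictionary is correct. The obstacle is that a correct dictionary appears only with small probability, and we must compensate for this with summable weights.

We gain the necessary room by storing the $N$ facts in numbered pairs. There are $N!$ ways of doing so, while the numbers cost only about $N^{N/2}$. The dictionary then fits, provided that it uses a small fraction of $\log N$ bits per fact.

*Proof.* For each constant $c$ of $\Phi$, and for at least one $c$, add a certain fact $C(c)$ to $\mathcal D$, where $C$ is a new symbol. Relativize the condition and the view to the former ranges of their variables; guards need no relativization. These ranges are defined by formulae with one free variable, so $\Phi$ stays tame. All worlds now have a non-empty active domain that contains the constants of $\Phi$. Describe $\mathcal D$ by $w$ and $\varphi$ as in Observation 2.3.

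Let $G_1,\dots,G_g$ be the relations defined by the guarded building blocks of $\Phi$, with arities $m_1,\dots,m_g$. We give sentences a dummy variable, so $m_j\ge1$. All entries of a tuple of $G_j$ occur together in one fact. It suffices to find a PDB in $\mathsf{TI}\mid\mathsf{FO}$ whose worlds encode instances $D\sim\mathcal D$ such that $\operatorname{adom}(D)$, each $G_j$, and each complement $\operatorname{adom}(D)^{m_j}\setminus G_j$ are UCQ-definable.

Let $r$ be the maximum arity of the schema. Put
$$K=\sum_j(2r)^{m_j},\qquad t=2K+4,\qquad b=b(N)=2r+\lceil N^{1/t}\rceil.$$
The numbers $0,\dots,b-1$ are called *digits*.

*Keys.* Let $D\models\varphi$ have $N$ facts, and fix an enumeration of them. Cut it into consecutive *pairs*, where the last pair is a single fact if $N$ is odd. Number the pairs from $0$, writing each number with $t$ digits. Number the at most $2r$ positions within each pair from $0$ as well.

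The *code* of an element consists of the pair number and the position of its first occurrence. The *key* of a tuple is the concatenation of the codes of its entries. Different tuples have different keys.

*The dictionary.* Suppose that $G_j$ is non-empty, and let $\kappa_1<\dots<\kappa_s$ be its keys in lexicographic order. For $e>1$, let $\lambda_e$ be the first place at which $\kappa_{e-1}$ and $\kappa_e$ differ, counting places from $1$. Let $\lambda_1=0$. Obtain $\sigma_e$ from $\kappa_e$ by setting all digits after place $\lambda_e$ to zero.

Then $\sigma_1$ is the least string, and $\kappa_{e-1}<\sigma_e\le\kappa_e$ for $e>1$. So the intervals $[\sigma_e,\sigma_{e+1})$, the last of which has no upper end, partition the digit strings of this length. The only key of $G_j$ in the $e$th interval is $\kappa_e$.

The $e$th interval is determined by $\kappa_e$, the two places $\lambda_e$ and $\lambda_{e+1}$, and a single further digit. This is the digit of $\kappa_{e+1}$ at place $\lambda_{e+1}$, which we call the *separating digit* of $\kappa_e$.

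*The encoding.* A *slot* consists of an index $j$ and a sequence of $m_j$ positions. There are $K$ slots. Every tuple of $G_j$ is found in some slot of some pair. In each pair, we give a slot the separating digit of its tuple if there is one, and the digit $0$ otherwise. We also give each pair a *label* $\xi$ that records

- the relation symbols of its one or two facts,
- which of its positions are first occurrences,
- which of the $G_j$ are empty, and
- for each slot, whether it holds a tuple of $G_j$ and, if so, the places $\lambda_e$ and $\lambda_{e+1}$ (or that $e=s$).

The labels come from a finite set that does not depend on $N$. The *encoding* of the enumerated instance consists of the following facts.

1. For each pair, a fact $P_\xi(b,\text{pair number},\text{slot digits},\text{entries of the pair})$. Its weight is $b^{-(t+K+2)}$ times the weights of its one or two facts.
2. For all digits, the facts $\mathit{Succ}(u,u+1)$ of weight $2^{-u}$ and the facts $\mathit{Less}(u,u')$, $u<u'$, of weight $2^{-u-u'}$. Let $T_b$ be the product of these weights.
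3. The header $H(N,\,b,\,b-1,\,\text{last pair number},\,N\bmod2)$, of weight
$$h_N=\frac{b^{(t+K+2)\lceil N/2\rceil}}{N!\;T_b}.$$

We assign the weights in item 1 for all $b\ge2r$, all strings of $t+K$ digits below $b$, all labels and all entries. We assign those in item 2 for all $u<u'$ in $\mathbb N$, and those in item 3 for all $N\ge1$. Every other fact has weight zero.

**Claim 4.3.** *These weights are summable.*

*Proof.* For a fixed $b$, there are $b^{t+K}$ digit strings and boundedly many labels. As $w$ is summable, the facts in item 1 with this $b$ have total weight $O(b^{-2})$. The weights in item 2 are clearly summable.

For item 3, note that $t+K+2=3t/2$ and $b=O(N^{1/t})$. Moreover, $1/T_b=2^{O(b^3)}=2^{O(N)}$. Hence $h_N\le2^{O(N)}N^{3N/4}/N!\le2^{O(N)}N^{-N/4}$, which is summable. ∎

**Claim 4.4.** *Among the instances of positive weight, a first-order sentence $\varphi'$ defines the encodings of enumerated models of $\varphi$.*

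*Proof.* The sentence demands exactly one header. It demands that $\mathit{Succ}(0,1)$ is present, and that each $\mathit{Succ}(u,u')$ has a predecessor unless $u=0$ and has a continuation exactly if $u'\ne b-1$. Only true successor facts have positive weight, so they form the chain from $0$ to $b-1$. The sentence further demands that $\mathit{Less}$ is a linear order on exactly this chain. It is then the usual order, and lexicographic comparisons are definable.

Next, all pair facts must carry the value $b$ of the header. Each digit string up to the last pair number must be the number of exactly one pair fact, and no other number may occur. A pair must be a single fact exactly if it is last and $N$ is odd. No fact may be listed twice. The pair facts then enumerate an instance $D$ of size $N$.

This instance is first-order definable in the encoding. So are the $G_j$, the codes, and the successor relation on the keys of each $G_j$. We can therefore state that $D\models\varphi$ and that all labels and slot digits are as prescribed. ∎

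A model $D$ of $\varphi$ with $N$ facts has exactly $N!$ encodings, one for each enumeration. By the choice of $h_N$, each has weight $w(D)/N!$. By Observation 2.3, the new weights and $\varphi'$ define a PDB in $\mathsf{TI}\mid\mathsf{FO}$ in which the encoded instance has distribution $\mathcal D$.

It remains to define the relations. The active domain of $D$, the relation between an element and its code, and each $G_j$ are read off the pair facts by a union over labels and positions. On digit strings of a fixed length, the relations $<$, $\le$ and $\ne$ are positive combinations of $\mathit{Less}$ and equality.

A tuple over $\operatorname{adom}(D)$ with key $\kappa$ lies outside $G_j$ exactly if one of the following holds:

- a label says that $G_j$ is empty;
- some slot holds a tuple of $G_j$ whose interval contains $\kappa$ and whose key differs from $\kappa$.

For a fixed label and slot, the ends of the interval consist of known digits of that key, the slot digit, and zeros. So the complement is defined by a UCQ. ∎

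**Corollary 4.5.** *$\Sigma_1(\mathsf{TI}\mid\mathsf{FO})=\mathsf{UCQ}(\mathsf{TI}\mid\mathsf{FO})$. This class contains every PDB in $\mathsf{FO}(\mathsf{TI})$ whose relations have arity at most one.*

*Proof.* Existential formulae are tame, and so are formulae with at most one free variable. ∎

We can now state the dichotomy.

**Theorem 4.6.** *For a plain UCQ $Q$ over $\tau$, the following are equivalent.*

1. *$Q$ is equivalent to a frontier-guarded UCQ.*
2. *$(\neg Q)(\mathcal D)\in\mathsf{UCQ}(\mathsf{TI}\mid\mathsf{FO})$ for all $\mathcal D\in\mathsf{TI}\mid\mathsf{FO}$ over $\tau$.*
3. *$(\neg Q)(\mathcal I)\in\mathsf{UCQ}(\mathsf{TI}\mid\mathsf{FO})$ for all $\mathcal I\in\mathsf{TI}$ over $\tau$.*
4. *$(\neg Q)(\mathcal I_\tau)\in\Sigma_1(\mathsf{LT})$.*

*Proof.* The implications from 2 to 3 and from 3 to 4 are immediate. The one from 4 to 1 is Theorem 3.1.

Assume that $Q$ is frontier-guarded. Each disjunct is the conjunction of its atoms without quantified variables and of one subquery $\vartheta_Z$ for each component $Z$. The free variables of $\vartheta_Z$ form the frontier of $Z$. Let $\beta$ be an atom containing this frontier, and let $\boldsymbol y$ be its quantified variables. The disjunct implies $\exists\boldsymbol y\,\beta$, so we may replace $\vartheta_Z$ by the guarded formula $(\exists\boldsymbol y\,\beta)\wedge\vartheta_Z$. By De Morgan's laws, $\neg Q$ is equivalent to a tame formula. Theorem 4.2 gives statement 2. ∎

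## 5 Views Using Smaller Fragments

### 5.1 Removing Unions

In [5, Section 7.2], a random undirected matching with edge probabilities $i^{-4}$ is shown to lie in $\mathsf{CQ}(\mathsf{TI})$, by splitting each edge into two facts. For the probabilities $i^{-2}$, it lies in $\mathsf{UCQ}(\mathsf{TI})$ but not in $\mathsf{CQ}(\mathsf{BID})$. We extend both arguments to a threshold that covers all UCQ-views.

**Theorem 5.1.** *Let $r\ge2$, and let $(p_i)_{i\ge1}$ be a summable sequence in $[0,1]$.*

1. *If $\sum_ip_i^{1/r}<\infty$, then every UCQ-view of every TI-PDB with these marginals and arity at most $r$ is in $\mathsf{CQ}(\mathsf{TI})$.*
2. *Otherwise, some UCQ-view of such a TI-PDB is not a CQ-view of any BID-PDB, even one conditioned on an arbitrary event.*

Over a finite domain, a CQ can choose among disjuncts with a certain table that either copies a value or hides it. Over an infinite domain, this table cannot be certain. Instead, every fact will bring along the two rows of the table that concern it.

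*Proof.* (1) For every constant $c$ of the view, add a certain fact $C_c(c)$ over a new unary symbol. Every formula $\Phi(x_1,\dots,x_m)$ of the view can then be written as a union of $Q_1,\dots,Q_s$, where $Q_h$ is a conjunction of constant-free relational atoms over variables $\boldsymbol y_h$. The disjunct $Q_h$ outputs as $x_q$ the value at position $j(h,q)$ of one of its atoms $\alpha(h,q)$.

Pad all facts and atoms to arity $r$ with zeros, and treat relation symbols as constants. For the $i$th fact $f_i=R(\boldsymbol a)$, create $r$ independent facts, each with probability $p_i^{1/r}$:
$$T(i,1;\ a_1;\ 1,i;\ R,\boldsymbol a)\qquad\text{and}\qquad T(i,j;\ a_j;\ 0,0;\ R,\boldsymbol a)\quad\text{for }2\le j\le r.$$
Add the certain facts $T(0,j;\,0;\,0,0;\,R,\boldsymbol 0)$ for all $j\in[r]$ and all $R$. These marginals are summable.

Call $i$ *complete* if, for each $j\in[r]$, a $T$-fact starting with $(i,j)$ is present. This property is defined by a CQ. The facts $f_i$ with complete $i\ge1$ are distributed as the given TI-PDB. Conjoining completeness with projections of $T$, we obtain CQs for three relations. Here $i\ge1$ ranges over the complete identifiers and $f_i=R(\boldsymbol a)$.

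- $\mathit{Entry}$ contains the tuples $(i,j,a_j)$ and $(0,j,0)$ for $j\in[r]$.
- $\mathit{Fact}$ contains the tuples $(i,R,\boldsymbol a)$, and $(0,R',\boldsymbol 0)$ for all symbols $R'$.
- $\mathit{Mask}$ contains the tuples $(1,i,i)$, $(0,i,0)$ and $(0,0,0)$. This uses $r\ge2$.

For each formula $\Phi$, add a certain relation $\mathit{Sel}$ with $s$ rows. Row $h$ consists of the $h$th unit vector followed by $j(h,1),\dots,j(h,m)$. Consider the following CQ, in which all variables except the $x_q$ are existentially quantified:
$$\begin{aligned}&\mathit{Sel}(e_1,\dots,e_s,j_1,\dots,j_m)\wedge\bigwedge_q\mathit{Entry}(i_q,j_q,x_q)\\&\quad\wedge\bigwedge_h\ \bigwedge_{\alpha=R(\boldsymbol u)\in Q_h}\big(\mathit{Fact}(i_{h,\alpha},R,\boldsymbol u)\wedge\mathit{Mask}(e_h,i_{h,\alpha},i_{h,\alpha})\big)\\&\quad\wedge\bigwedge_{h,q}\mathit{Mask}(e_h,i_q,i_{h,\alpha(h,q)}).\end{aligned}$$

In any match, exactly one $h$ has $e_h=1$. For this $h$, the second line forces a match of $Q_h$ among the facts with complete identifiers. The first and third lines force $(x_1,\dots,x_m)$ to be its output.

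Conversely, a match of $Q_h$ extends to a match of this CQ. We choose row $h$ of $\mathit{Sel}$, let $i_q=i_{h,\alpha(h,q)}$, and set $\boldsymbol y_{h'}$ and all $i_{h',\alpha}$ to zero for $h'\ne h$. So the CQ computes $\Phi$.

(2) Give probability $p_i$ to the fact $R(a_{i1},\dots,a_{ir})$, where all $a_{ij}$ are distinct. Take the UCQ that returns the active domain. Suppose that a CQ $\Phi(x)$ produces the same PDB from a conditioned BID-PDB with original marginals $q_f$.

There are infinitely many possible answers, so after removing equalities $x$ occurs at some position of an atom, say with symbol $S$. Let $\mu(a)$ be the sum of $q_f$ over the $S$-facts that have $a$ at this position. Then $\sum_a\mu(a)<\infty$.

Producing $a_{i1},\dots,a_{ir}$ requires one such fact for each $a_{ij}$, and these facts are distinct. By (1), $p_i\le\gamma\prod_j\mu(a_{ij})$. Hence $p_i^{1/r}\le\gamma^{1/r}\sum_j\mu(a_{ij})$, and so $\sum_ip_i^{1/r}$ converges. This is a contradiction. ∎

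The next corollary answers the question on purely logical separations from [5, Sections 7.2 and 8].

**Corollary 5.2.** *$\mathsf{CQ}(\mathsf{TI})$ and $\mathsf{UCQ}(\mathsf{TI})$ have the same sets of possible worlds.*

*Proof.* In a TI-PDB, replace the $i$th marginal that lies in $(0,1)$ by $2^{-i}$. This changes neither its possible worlds nor those of any of its views. Now apply Theorem 5.1(1). ∎

### 5.2 Relative Expressive Power under Conditioning

Together, our results determine all inclusions between the fragments considered here.

**Theorem 5.3.**
$$\begin{aligned}\mathsf{sjfCQ}(\mathsf{TI}\mid\mathsf{FO})&\subsetneq\mathsf{CQ}(\mathsf{TI}\mid\mathsf{FO})\subsetneq\mathsf{UCQ}(\mathsf{TI}\mid\mathsf{FO})=\Sigma_1(\mathsf{TI}\mid\mathsf{FO})\\&\subsetneq\mathsf B\Sigma_1(\mathsf{TI}\mid\mathsf{FO})\subsetneq\mathsf{FO}(\mathsf{TI}\mid\mathsf{FO})=\mathsf{FO}(\mathsf{TI}).\end{aligned}$$
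*Each separation is witnessed by a view from the larger fragment, of arity at most two, over an unconditioned TI-PDB.*

*Proof.* The inclusions are trivial. The equalities are Corollary 4.5 and [5, Theorem 4.1]. We treat the four separations in order.

1. Give $R(i)$ the probability $\frac12i^{-3/2}$, and apply $R(x)\wedge R(y)$. The output $[n]^2$ has probability $\Omega(2^{-n}(n!)^{-3/2})$. Suppose that a self-join free CQ produces the same PDB. If one of its atoms contains both $x$ and $y$, every preimage of $[n]^2$ has at least $n^2$ facts. Otherwise, $x$ and $y$ occur in different relations, each of which needs $n$ facts. For $n\ge2$, at least $2n$ facts are needed in both cases. By (2), this has probability at most $\gamma\lambda^{2n}/(n!)^2$, which is too small for large $n$.
2. Apply Theorem 5.1(2) with $r=2$ and $p_i=i^{-2}$.
3. Apply Theorem 3.1 to $\exists z\,(R(x,z)\wedge S(y,z))$.
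4. Apply Theorem 3.2. ∎

## 6 Concluding Remarks

Views and conditions play unequal roles in representations of infinite PDBs. A first-order view absorbs every first-order condition [5]. A condition absorbs the negation of a plain UCQ only in the frontier-guarded case, and no condition makes quantifier alternation unnecessary. Unions are different: whether they can be removed is a matter of how fast the marginals decay, and the possible worlds do not show it.

We do not know whether the alternation hierarchy continues. In particular, it is open whether $\exists^*\forall^*$-views over conditioned TI-PDBs capture $\mathsf{FO}(\mathsf{TI})$. Our method does not apply to them, as the view of Theorem 3.2 is itself of this form. It would also be interesting to extend Theorem 4.6 from complements of UCQs to differences of UCQs.
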